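# Online Markov Decision Processes: Regret Bounded by the Variation Along the Competing Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an MDP with fixed, known dynamics, whose reward function is chosen by an oblivious adversary and revealed in full after each step. Even-Dar, Kakade and Mansour showed that if every policy contracts state distributions with mixing time $\tau$, then regret $O(\tau^2\sqrt{T\log|A|})$ is achievable whatever the number of states. Under the same assumptions, we replace $T$ by a quantity $W(\pi)\le T/4$ that measures how much the rewards fluctuate *on the state-action pairs used by the competing policy* $\pi$. Given a budget $B\le T$, an efficient algorithm has regret $O(\tau\sqrt{B\log|A|}+\tau^2\log|A|)$ against every policy with $W(\pi)\le B$. Among bounds independent of the number of states, this is optimal up to a constant factor whenever it is below $T$. Without a budget, we obtain $O(\tau\sqrt{W(\pi)\log(|A|T)}+\tau^5\log(|A|T))$ for all policies at once. Small-loss, variance and path-length bounds follow. We also show that such guarantees fail if only the competing policy mixes.

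## 1 Introduction

Experts algorithms can exploit easy data. If the best expert has small loss, or if its rewards hardly move, the regret is far below $\sqrt T$. An agent in a Markov decision process (MDP) faces an apparent obstacle to doing the same. After each change of policy its state distribution needs time to settle, and the standard analysis charges this transient in proportion to the size of the change. The charge is of first order, while bounds in terms of variance or squared path length leave room only for errors of second order.

Our aim is to remove this obstacle while keeping the bounds independent of the number of states. For a large state space, it also matters where the variation is measured. Consider a courier in a large city. On any day some road is disrupted, so the worst change over the whole map is always large. But if one good route is predictable, we would like to do almost as well as that route, however erratic the rest of the city is.

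The setting is due to Even-Dar, Kakade and Mansour [2004], whose main theorem bounds the total regret by $O(\tau^2\sqrt{T\log|A|})$. The analysis of their algorithm in Neu et al. [2014] gives $O(\tau^{3/2}\sqrt{T\log|A|})$. Dick et al. [2014] and Cardoso et al. [2019] optimize over stationary distributions and obtain $\sqrt{\tau T\log(|S||A|)}$, up to logarithmic factors. None of these bounds improves when the rewards are easy.

The closest work is that of Zhao, Li and Zhou [2022], who prove variation bounds for episodic MDPs. They reduce the infinite-horizon problem to experts with switching costs, and show that such bounds are impossible for the reduced problem. Our results show that this impossibility does not carry over to mixing MDPs themselves.

Lee et al. [2020] and Li et al. [2026] give data-dependent bounds for episodic MDPs with bandit feedback, with polynomial dependence on $|S|$. Mhaisen and Iosifidis [2024] give prediction-dependent bounds for linear control, where the state is linear in past decisions. The state distribution of an MDP has no such linear structure.

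We prove that regret is governed by the variation $W(\pi)$ of the competing policy (Theorems 5 and 7), and we give a matching lower bound for Theorem 5 (Theorem 14). Even for arbitrary rewards we get $O(\tau\sqrt{T\log|A|})$, but our subject is the range $W(\pi)\ll T$. The main step is to write the first-order part of the transient as a change of potential and hand it back to the learner as a reward. This costs the competing policy almost nothing, because its potentials telescope. What remains is of second order in Hellinger distance.

Several ingredients come from earlier work:

- optimistic updates [Chiang et al., 2012; Rakhlin and Sridharan, 2013], their use under delay [Flaspohler et al., 2021], and their negative movement terms [Syrgkanis et al., 2015];
- second-order penalties [Hazan and Kale, 2010; Steinhardt and Liang, 2014; Chen et al., 2021];
- conditional-entropy regularization [Neu et al., 2017];
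- potential-based shaping [Ng et al., 1999; Devlin and Kudenko, 2012].

We leave open whether the $\tau^5$ in Theorem 7 can be reduced to $\tau^2$.

## 2 The Setting

The MDP has a finite state space $S$ and a finite action set $A$ with $|A|\ge2$. The initial distribution $d_1$ and the transition probabilities $P_{sa}$ are known. The rewards $r_1,\dots,r_T:S\times A\to[0,1]$ are fixed in advance.

At time $t$ an algorithm $\mathcal A$ chooses a policy $\pi_t$ as a function of $r_1,\dots,r_{t-1}$. It draws $a_t\sim\pi_t(\cdot|s_t)$ and then sees all of $r_t$. Its total reward, and its regret against a stationary policy $\pi$, are
$$G(\mathcal A)=\mathbb E\sum_{t=1}^T r_t(s_t,a_t),\qquad R(\mathcal A,\pi)=G(\pi)-G(\mathcal A).$$
Our lower bounds also hold for algorithms that use the entire history.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Sums over $t$ run from $1$ to $T$ unless stated otherwise. Running times count arithmetic operations, including $\exp$ and $\log$.

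## 3 A Variation-Adaptive MDP Algorithm

### 3.1 Preliminaries

Let $P^\pi$ be the transition matrix of $\pi$. We use the assumption of Even-Dar et al. [2004], with $\tau$ rounded up to an integer.

**Assumption 1 (Mixing)** *There is a known integer $\tau\ge1$ such that, with $\gamma=e^{-1/\tau}$, all policies $\pi$ and all state distributions $d,d'$ satisfy $\|dP^\pi-d'P^\pi\|_1\le\gamma\|d-d'\|_1$.*

Note that $1/(1-\gamma)\le2\tau$ and $1/(1-\sqrt\gamma)\le3\tau$. Let $d_\pi$ be the stationary distribution of $\pi$. Write $(p\otimes\pi)(s,a)=p(s)\pi(a|s)$ and $\mu_\pi=d_\pi\otimes\pi$. Summing a geometric series shows that $G(\pi)$ is within $2\tau$ of $\sum_t\langle\mu_\pi,r_t\rangle$.

For a distribution $q$ and a function $f$, let
$$\|f\|_q=\langle q,f^2\rangle^{1/2},\qquad \mathrm{sd}_q(f)=\min_{c\in\mathbb R}\|f-c\|_q,\qquad \mathrm{sp}(f)=\max f-\min f.$$
Functions of the state are also treated as functions on $S\times A$.

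The *variation along $\pi$* is
$$W(\pi)=\min_{u_1,\dots,u_T:\,S\times A\to[0,1]}\ \sum_t\|r_t-u_t\|_{\mu_\pi}^2+\tau^2\sum_{t<T}\|u_{t+1}-u_t\|_{\mu_\pi}^2. \tag{1}$$
It is small when the rewards on the pairs that $\pi$ uses are a slow drift plus a little noise. Taking $u_t$ to be $\frac12$, $1$, a fixed function $\bar r$, or $r_t$ gives
$$W(\pi)\le\min\Big\{\frac T4,\ \sum_t\langle\mu_\pi,1-r_t\rangle,\ \min_{\bar r}\sum_t\|r_t-\bar r\|_{\mu_\pi}^2,\ \tau^2\sum_{t<T}\|r_{t+1}-r_t\|_{\mu_\pi}^2\Big\}. \tag{2}$$

We compare distributions in the Hellinger metric $H(p,q)=\|\sqrt p-\sqrt q\|_2$. It is at least the total variation distance, and it does not increase under Markov kernels. Its square is jointly convex and at most $\mathrm{KL}(p\|q)$. Also $H(p\otimes\pi,q\otimes\pi)=H(p,q)$. Writing $H=H(p,q)$, we have
$$|\langle p-q,f\rangle|\le H\,\mathrm{sp}(f),\qquad |\langle p-q,f\rangle|\le2H\,\mathrm{sd}_q(f)+H^2\,\mathrm{sp}(f), \tag{3}$$
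$$\|f\|_p\le\|f\|_q+H\|f\|_\infty,\qquad \mathrm{sd}_p(f)\le\mathrm{sd}_q(f)+H\,\mathrm{sp}(f). \tag{4}$$
For the second part of (3), center $f$ and use $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. For (4), apply the triangle inequality to $\sqrt p\,f$.

If nonnegative sequences satisfy $e_{t+1}\le\rho e_t+b_t$ with $0\le\rho<1$, then unrolling the recursion gives
$$\|e\|_2\le e_1/\sqrt{1-\rho^2}+\|b\|_2/(1-\rho). \tag{5}$$

**Lemma 2** *For every policy $\pi$, state distributions $p,q$ and function $f:S\to\mathbb R$,*
$$\mathrm{sp}(P^\pi f)\le\gamma\,\mathrm{sp}(f),\quad H(pP^\pi,qP^\pi)\le\sqrt\gamma\,H(p,q),\quad \mathrm{sd}_{d_\pi}(P^\pi f)\le\sqrt\gamma\,\mathrm{sd}_{d_\pi}(f).$$

**Proof.** The first claim is Assumption 1 applied to point masses.

Cohen et al. [1993] prove that a stochastic matrix that contracts the $\ell_1$ distance between distributions by a factor $\gamma$ contracts every convex $\phi$-divergence by the factor $\gamma$. Applying this to $H^2$ gives the second claim.

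For the third, let $d=d_\pi$, assume $\langle d,f\rangle=0$, and put $g=P^\pi f$. For small $\varepsilon>0$, $p=d\cdot(1+\varepsilon g)$ is a distribution. Cauchy–Schwarz and the contraction of $\chi^2$ give
$$\varepsilon\|g\|_d^2=\langle pP^\pi-d,f\rangle\le\sqrt{\chi^2(pP^\pi\|d)}\,\|f\|_d\le\sqrt\gamma\,\varepsilon\|g\|_d\|f\|_d.\qquad\square$$

For $f:S\times A\to\mathbb R$, let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. The *bias* $h_{\pi,f}=\sum_{n\ge0}\big((P^\pi)^nf_\pi-\langle\mu_\pi,f\rangle\big)$ is linear in $f$ and satisfies
$$f_\pi=\langle\mu_\pi,f\rangle+h_{\pi,f}-P^\pi h_{\pi,f}. \tag{6}$$
We measure a change of policy by $D(\pi,\pi')=\mathbb E_{s\sim d_\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big)$. Part (b) of the next lemma is in the spirit of Marton [1996].

**Lemma 3** *Let $\pi,\pi'$ be policies, let $m:S\times A\to[0,1]$, and put $\Delta=h_{\pi,m}-h_{\pi',m}$.*

*(a) For every $f$, $\|h_{\pi,f}\|_\infty\le\mathrm{sp}(h_{\pi,f})\le2\tau\,\mathrm{sp}(f)$ and $\mathrm{sd}_{d_\pi}(h_{\pi,f})\le3\tau\|f\|_{\mu_\pi}$.*

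*(b) $H(\mu_\pi,\mu_{\pi'})\lesssim\sqrt{\tau D(\pi,\pi')}$.*

*(c) $\mathrm{sd}_{d_\pi}(\Delta)\lesssim\min\big\{\tau\sqrt{\tau D(\pi,\pi')},\ \tau^2H(d_\pi\otimes\pi,d_\pi\otimes\pi')\big\}$.*

**Proof.** Part (a) follows by summing the bounds of Lemma 2 and noting that $h_{\pi,f}$ has mean zero under $d_\pi$.

Let $H_n(s)$ be the Hellinger distance between the laws of the path $(s_1,a_1,\dots,a_n,s_{n+1})$ started at $s$ under $\pi$ and under $\pi'$. The chain rule for KL and stationarity give $\|H_n\|_{d_\pi}^2\le nD(\pi,\pi')$.

For (b), take $n=2\tau$ and pass through $d_\pi(P^{\pi'})^n$. This gives
$$H(d_\pi,d_{\pi'})\le\|H_n\|_{d_\pi}+e^{-1}H(d_\pi,d_{\pi'}).$$
Rearrange, and use $H(\mu_\pi,\mu_{\pi'})\le\sqrt{D(\pi,\pi')}+H(d_\pi,d_{\pi'})$.

For (c), iterate (6) $n$ times for each policy and subtract:
$$\Delta=(P^\pi)^n\Delta+b+\text{const},\qquad |b(s)|\le(n+2\tau)H_n(s). \tag{7}$$
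Here $b(s)$ is the difference between the two expectations of $\sum_{i\le n}m(s_i,a_i)+h_{\pi',m}(s_{n+1})$, and its bound follows from (3) and (a). By Lemma 2,
$$\mathrm{sd}_{d_\pi}(\Delta)\le\frac{n+2\tau}{1-\gamma^{n/2}}\,\|H_n\|_{d_\pi}.$$
The choices $n=2\tau$ and $n=1$ give the two bounds. $\square$

Our algorithm plays entropy-regularized optimal policies. Fix a reference policy $\beta$ with full support. For $\theta:S\times A\to\mathbb R$, define
$$(\mathcal T_\theta v)(s)=\log\sum_a\beta(a|s)e^{\theta(s,a)+\langle P_{sa},v\rangle}.$$
At every $v$, the Jacobian of $\mathcal T_\theta$ is the transition matrix of some policy. So $\mathcal T_\theta$ contracts spans by $\gamma$. Hence there are a number $\Phi(\theta)$ and a function $v$, unique up to a constant, with $\mathcal T_\theta v=v+\Phi(\theta)$. Set
$$\pi[\theta](a|s)=\beta(a|s)\exp\big(\theta(s,a)+\langle P_{sa},v\rangle-v(s)-\Phi(\theta)\big).$$
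In particular, $\pi[0]=\beta$ and $\Phi(0)=0$.

**Lemma 4** *For all $\pi$ and $\theta$,*
$$\langle\mu_\pi,\theta\rangle-D(\pi,\beta)=\Phi(\theta)-D(\pi,\pi[\theta]). \tag{8}$$
*Moreover, $\mathrm{sp}(h_{\pi[\theta],m}-h_{\pi[\theta'],m})\le20\tau^2\,\mathrm{sp}(\theta-\theta')$ for all $\theta,\theta'$ and all $m:S\times A\to[0,1]$.*

**Proof.** For (8), average $\log(\pi[\theta]/\beta)$ over $\mu_\pi$. The terms in $v$ cancel by stationarity.

Let $\kappa=\mathrm{sp}(\theta-\theta')$, and let $v'$ correspond to $\theta'$. Then $\mathrm{sp}(v-v')\le\kappa+\gamma\,\mathrm{sp}(v-v')$, so $\mathrm{sp}(v-v')\le2\tau\kappa$.

Consider paths of length $n=2\tau$ from $s$. Under either policy, their log-likelihood ratio has the same expectation as
$$F=\sum_{i\le n}(\theta-\theta')(s_i,a_i)+(v-v')(s_{n+1})-(v-v')(s)-n\big(\Phi(\theta)-\Phi(\theta')\big).$$
This function has span at most $4\tau\kappa$. The sum of the two KL divergences between the path laws is the difference of the two expectations of $F$. Thus $2H_n(s)^2\le4\tau\kappa H_n(s)$ by (3), so $H_n(s)\le2\tau\kappa$. Now (7) gives $\mathrm{sp}(\Delta)\le16\tau^2\kappa/(1-e^{-2})\le20\tau^2\kappa$. $\square$

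### 3.2 The Algorithm

The algorithm $\mathcal A_\lambda$ has one parameter $\lambda\in(0,1]$. Let $\beta$ be uniform and let $\eta=c_0\lambda/\tau^2$, where $c_0\le1/300$ is an absolute constant fixed in the proof. Start with $m_0=h_0=\Theta_0=0$. At time $t$:

1. Play $\pi_t=\pi[\eta\Theta_{t-1}]$ and observe $r_t$.
2. Compute the forecast error $\xi_t=r_t-m_{t-1}$ and the new forecast $m_t=m_{t-1}+\xi_t/\tau$.
3. Compute the potential $h_t=h_{\pi_t,m_t}$.
4. Set $\Theta_t=\sum_{i\le t}(r_i-\lambda\xi_i^2)+2\tau m_t+h_t$.

Note that $m_t$ takes values in $[0,1]$ and $|\xi_t|\le1$. Each part of the score $\Theta_t$ has a separate role. The penalty $\lambda\xi_i^2$ moves the variation from the learner's trajectory to the competitor's. The term $2\tau m_t$ looks one mixing time ahead, and $h_t$ accounts for the transient.

**Theorem 5** *Under Assumption 1, for all $\lambda\in(0,1]$, all reward sequences and all stationary policies $\pi$,*
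$$R(\mathcal A_\lambda,\pi)\le6\lambda W(\pi)+O\Big(\frac{\tau^2\log|A|}{\lambda}\Big).$$
*In particular, given $B\ge0$, the choice $\lambda=\min\{1,\tau\sqrt{\log|A|/B}\}$ has regret*
$$O\big(\tau\sqrt{B\log|A|}+\tau^2\log|A|\big)$$
*against every $\pi$ with $W(\pi)\le B$.*

Regret never exceeds $T$, so $B=T/4$ gives $O(\tau\sqrt{T\log|A|})$ against all policies. At the other extreme, suppose that the rewards on the support of $\mu_\pi$ change by at most $T^{-1/2}$ per step. Then $W(\pi)\le\tau^2$, and $\mathcal A_1$ has regret $O(\tau^2\log|A|)$ against $\pi$, for every $T$ and whatever happens elsewhere.

The parameter can be removed in two ways. Let $W_t$ denote (1) computed on the first $t$ steps. Let $\pi_t^*$ maximize $\sum_{i\le t}\langle\mu_\pi,r_i\rangle$, and put $W^*=\max_tW_t(\pi_t^*)$.

**Corollary 6** *Under Assumption 1, there is a polynomial-time algorithm, given no information about the rewards, whose regret against every stationary policy is $O(\tau\sqrt{W^*\log|A|}+\tau^2\log|A|)$. Furthermore,*
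$$W^*\le\min\Big\{\frac T4,\ \min_\pi\sum_t\langle\mu_\pi,1-r_t\rangle,\ \min_{\bar r}\sum_t\|r_t-\bar r\|_\infty^2,\ \tau^2\sum_{t<T}\|r_{t+1}-r_t\|_\infty^2\Big\}.$$

**Theorem 7** *Under Assumption 1, there is a polynomial-time algorithm $\mathcal B$, given $T$ but no information about the rewards, such that for all reward sequences and all stationary policies $\pi$ simultaneously,*
$$R(\mathcal B,\pi)\lesssim\tau\sqrt{W(\pi)\log(|A|T)}+\tau^5\log(|A|T).$$

### 3.3 The Analysis

We keep the two-part plan of Even-Dar et al. [2004], with stationary rewards first and the transient second. Both parts are carried out for the *shaped* rewards
$$\tilde r_t=r_t+h_t-h_{t-1}.$$
Write $\mu_t=\mu_{\pi_t}$, and define
$$J_t=D(\pi_t,\pi_{t+1})+D(\pi_{t+1},\pi_t),\qquad x_t=\sqrt{\tau J_t},\qquad \sigma_t=\|\xi_t\|_{\mu_t},$$
with $x_0=0$. Let
$$Y^2=\sum_t\sigma_t^2,\qquad Z^2=\tau+\tau^2\sum_tx_t^2,\qquad \widehat W(\pi)=\sum_t\|\xi_t\|_{\mu_\pi}^2.$$
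Thus $Y$ measures the forecast errors that the learner meets, and $Z$ measures its movement. Until $c_0$ is fixed, no hidden constant depends on it.

**The Stationary Setting:** Suppose that the learner collects $\langle\mu_t,\tilde r_t\rangle$ at time $t$. Its regret then contains two negative terms.

**Theorem 8** *For every $\pi$,*
$$\sum_t\langle\mu_\pi-\mu_t,\tilde r_t\rangle\le\lambda\widehat W(\pi)+\frac{\tau^2\log|A|+\tau}{c_0\lambda}-\lambda Y^2-\frac{Z^2}{c_0\lambda}+O(ZY+Z^2).$$

The proof needs two lemmas. The first uses only identity (8), and we state it generally for later use.

**Lemma 9** *Let $K\ge1$ and $\eta>0$. Let $g_t$ be arbitrary functions, and let $M_t$ take values in $[0,1]$ with $M_0=0$. Suppose $\pi_{t+1}=\pi[\eta\Theta_t]$ for $t\ge0$, where $\Theta_t=\sum_{i\le t}g_i+KM_t$. Put $z_t=g_t-M_t+K(M_t-M_{t-1})$. Then for every $\pi$,*
$$\sum_t\langle\mu_\pi-\mu_t,g_t\rangle\le\frac{D(\pi,\beta)}\eta+K+K\sum_t\langle\mu_{t+1}-\mu_t,z_t\rangle-\frac{K-1}\eta\sum_tJ_t.$$

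**Proof.** Let $\Phi_t=\Phi(\eta\Theta_t)$. Applying (8) at $\eta\Theta_t$ and at $\eta\Theta_{t-1}$ gives
$$\eta\langle\mu_t,\Theta_t-\Theta_{t-1}\rangle=\Phi_t-\Phi_{t-1}-D(\pi_t,\pi_{t+1}),$$
$$\eta\langle\mu_{t+1},\Theta_t-\Theta_{t-1}\rangle=\Phi_t-\Phi_{t-1}+D(\pi_{t+1},\pi_t).$$
Also by (8), $\Phi_T\ge\eta\sum_t\langle\mu_\pi,g_t\rangle-D(\pi,\beta)$. Summing the first identity therefore yields
$$\sum_t\langle\mu_\pi-\mu_t,g_t\rangle\le\frac{D(\pi,\beta)}\eta+\frac1\eta\sum_tJ_t+K\sum_t\langle\mu_t,M_t-M_{t-1}\rangle.$$
By summation by parts, the last sum is at most $1-\sum_t\langle\mu_{t+1}-\mu_t,M_t\rangle$. Now $M_t=\Theta_t-\Theta_{t-1}-z_t$, and the difference of the two identities gives $\langle\mu_{t+1}-\mu_t,\Theta_t-\Theta_{t-1}\rangle=J_t/\eta$. Substituting proves the claim. $\square$

The second lemma shows that the shaped reward stays close to the forecast.

**Lemma 10** *Let $y_t=\tilde r_t-m_t$. Then $\mathrm{sp}(y_t)\le7$ and $\mathrm{sd}_{\mu_t}(y_t)\lesssim\sigma_t+\tau x_{t-1}$.*

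**Proof.** Linearity of the bias gives
$$y_t=\Big(1-\frac1\tau\Big)\xi_t+(h_t-h_{t-1}),\qquad h_t-h_{t-1}=\frac1\tau h_{\pi_t,\xi_t}+\big(h_{\pi_t,m_{t-1}}-h_{\pi_{t-1},m_{t-1}}\big), \tag{9}$$
where the last bracket is zero for $t=1$. The bound on $\mathrm{sd}_{\mu_t}(y_t)$ follows from Lemma 3(a) and (c).

For the span, we show by induction that $\mathrm{sp}(h_t-h_{t-1})\le5$. The term $h_{\pi_t,\xi_t}/\tau$ has span at most $4$, which settles $t=1$. For $t\ge2$, the induction hypothesis shows that
$$\Theta_{t-1}-\Theta_{t-2}=r_{t-1}-\lambda\xi_{t-1}^2+2\xi_{t-1}+h_{t-1}-h_{t-2}$$
has span at most $11$. By Lemma 4, the last bracket in (9) has span at most $220\tau^2\eta\le1$. $\square$

**Proof of Theorem 8.** Apply Lemma 9 with $g_t=\tilde r_t-\lambda\xi_t^2$, $M_t=m_t$ and $K=2\tau$. Then $z_t=y_t-\lambda\xi_t^2+2\xi_t$. By Lemma 10, $\mathrm{sp}(z_t)\lesssim1$ and $\mathrm{sd}_{\mu_t}(z_t)\lesssim\sigma_t+\tau x_{t-1}$. Lemma 3(b), inequality (3) and Cauchy–Schwarz give
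$$K+K\sum_t\langle\mu_{t+1}-\mu_t,z_t\rangle\lesssim\tau+\tau\sum_t\big(x_t(\sigma_t+\tau x_{t-1})+x_t^2\big)\lesssim ZY+Z^2.$$
Since $K-1\ge\tau$, we have $\frac{K-1}\eta\sum_tJ_t\ge(Z^2-\tau)/(c_0\lambda)$. Finally, $D(\pi,\beta)\le\log|A|$, and moving the penalty to the right side contributes $\lambda\widehat W(\pi)-\lambda Y^2$. $\square$

**Accounting for the Transient:** We now show that the true reward equals the shaped stationary reward up to terms of second order.

**Theorem 11** $\ \big|G(\mathcal A_\lambda)-\sum_t\langle\mu_t,\tilde r_t\rangle\big|\lesssim ZY+Z^2$.

**Proof.** Let $p_t$ be the learner's state distribution, and put $\nu_t=p_t\otimes\pi_t$. By (6), $\langle\nu_t-\mu_t,m_t\rangle=\langle p_t-p_{t+1},h_t\rangle$. Summing by parts,
$$\begin{aligned}G(\mathcal A_\lambda)&=\sum_t\Big(\langle\mu_t,r_t\rangle+\langle\nu_t-\mu_t,r_t-m_t\rangle+\langle p_t,h_t-h_{t-1}\rangle\Big)-\langle p_{T+1},h_T\rangle\\&=\sum_t\langle\mu_t,\tilde r_t\rangle+\sum_t\langle\nu_t-\mu_t,y_t\rangle-\langle p_{T+1},h_T\rangle.\end{aligned}$$
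The last term is at most $2\tau\le2Z^2$ in absolute value.

Let $\epsilon_t=H(\nu_t,\mu_t)=H(p_t,d_{\pi_t})$. Lemmas 2 and 3(b) give $\epsilon_{t+1}\le\sqrt\gamma\,\epsilon_t+O(x_t)$. Since $\epsilon_1\le\sqrt2$, inequality (5) yields
$$\sum_{t\le T+1}\epsilon_t^2\lesssim Z^2. \tag{10}$$
By (3) and Lemma 10,
$$\sum_t|\langle\nu_t-\mu_t,y_t\rangle|\lesssim\sum_t\big(\epsilon_t(\sigma_t+\tau x_{t-1})+\epsilon_t^2\big)\lesssim ZY+Z^2.\qquad\square$$

**Proof of Theorem 5.** For the competitor the potentials telescope, so $G(\pi)\le\sum_t\langle\mu_\pi,\tilde r_t\rangle+4\tau$. Combine this with Theorems 8 and 11. The error terms total at most $C(ZY+Z^2)$ for an absolute constant $C$, and
$$C(ZY+Z^2)\le\frac\lambda2Y^2+\Big(\frac{C^2}2+C\Big)\frac{Z^2}\lambda.$$
Fix $1/c_0=\max\{300,\ C^2/2+C+1\}$. Then
$$R(\mathcal A_\lambda,\pi)\le\lambda\widehat W(\pi)+O\Big(\frac{\tau^2\log|A|}\lambda\Big)-\frac\lambda2Y^2-\frac{Z^2}\lambda. \tag{11}$$

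It remains to compare $\widehat W$ with $W$. Let $u$ attain the minimum in (1), and put $e_t=u_t-m_{t-1}$. Then $\xi_t=e_t+(r_t-u_t)$ and
$$e_{t+1}=(1-1/\tau)e_t+(u_{t+1}-u_t)-(r_t-u_t)/\tau.$$
Apply (5) to the norms $\|e_t\|_{\mu_\pi}$. This gives
$$\widehat W(\pi)^{1/2}\le\sqrt\tau+\tau\Big(\sum_{t<T}\|u_{t+1}-u_t\|_{\mu_\pi}^2\Big)^{1/2}+2\Big(\sum_t\|r_t-u_t\|_{\mu_\pi}^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\widehat W(\pi)\le6(W(\pi)+\tau)$. The theorem follows from (11). $\square$

**Computation:** The potential $h_t$ solves a linear system, and the policy is found by iterating $\mathcal T_{\eta\Theta_t}$. Exact convergence is not needed. The softmax policy of an iterate $v$ is exactly $\pi[\eta(\Theta_t+e_t)]$, where $\eta e_t$ equals $v-\mathcal T_{\eta\Theta_t}v$ up to a constant. After $O(\tau\log 2t)$ iterations, we may take $\|e_t\|_\infty\le t^{-2}$.

This adds $e_t-e_{t-1}$ to $g_t$, with $e_0=0$. The bound in Theorem 8 changes by $O(\tau)$. The span $11$ in Lemma 10 becomes at most $15$, which $c_0\le1/300$ allows. So (11) still holds, and each step takes time polynomial in $|S|$, $|A|$, $\tau$ and $\log 2t$.

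For small state spaces, the same analysis also puts the bound $\sqrt{\tau T\log(|S||A|)}$ in variation form.

**Corollary 12** *Under Assumption 1, given $B\ge0$, there is an algorithm with regret $O\big(\sqrt{\tau B\log(|S||A|)}+\tau^2\log(|S||A|)\big)$ against every $\pi$ with $W(\pi)\le B$.*

**Proof.** Redefine $\pi[\theta]$ to maximize $\langle\mu_\pi,\theta\rangle$ plus the Shannon entropy of $\mu_\pi$, and let $\beta=\pi[0]$. The distributions $\mu_\pi$ form a linear family. The Pythagorean identity for such families [Csiszár and Shields, 2004] states that the objective at $\mu_\pi$ equals its maximum minus $\mathrm{KL}(\mu_\pi\|\mu_{\pi[\theta]})$.

Hence (8) and Lemma 9 hold with $D$ replaced by $\bar D(\pi,\pi')=\mathrm{KL}(\mu_\pi\|\mu_{\pi'})$. Moreover, $\bar D(\pi,\beta)\le\log(|S||A|)$, and $\bar D$ dominates both $D$ and $H^2(\mu_\pi,\mu_{\pi'})$.

Take $\lambda\le1/\tau$ and $\eta=c_0\lambda/\tau$. Define $J_t$ using $\bar D$, and put $x_t=\sqrt{J_t}$. Then (10) and the negative terms of Theorem 8 are unchanged. In place of Lemma 10, equation (9) and Lemma 3 give $\mathrm{sp}(y_t)\le6\tau$ and $\mathrm{sd}_{\mu_t}(y_t)\lesssim\sigma_t+\tau^{3/2}x_{t-1}$.

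The errors in Theorems 8 and 11 thus become $O(ZY+\tau Z^2)$. Since $\tau\le1/\lambda$, they are absorbed as before for a small enough absolute constant $c_0$. The regret is at most $6\lambda W(\pi)+O(\tau\log(|S||A|)/\lambda)$, and optimizing over $\lambda\le1/\tau$ finishes the proof. $\square$

### 3.4 Removing the Parameter

The first method doubles on the variation of the current leader, following Cesa-Bianchi et al. [2007].

**Proof of Corollary 6.** Epoch $j=0,1,\dots$ runs a fresh copy of $\mathcal A_{2^{-j}}$. It ends after its first step $t$ with $W_t(\pi_t^*)>4^j\tau^2\log|A|$, or at time $T$. The test needs one linear program and one convex quadratic program, and it depends only on the rewards.

Let $F_t=\max_\pi\sum_{i\le t}\langle\mu_\pi,r_i\rangle$. If epoch $j$ consists of steps $t'+1,\dots,t$, then
$$F_t-F_{t'}\le1+\sum_{t'<i<t}\langle\mu_{\pi^*_{t-1}},r_i\rangle.$$
If the sum is nonempty, the variation along $\pi_{t-1}^*$ over its steps is at most $W_{t-1}(\pi^*_{t-1})\le4^j\tau^2\log|A|$. Theorem 5 holds for every initial distribution. So $F_t-F_{t'}$ exceeds the learner's reward in the epoch by at most $O(2^j\tau^2\log|A|)$.

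The last epoch has $j=0$ or $4^{j-1}\tau^2\log|A|<W^*$. Summing over epochs and using $G(\pi)\le F_T+2\tau$ proves the regret bound. The bound on $W^*$ follows from (2), because the smallest cumulative loss is nondecreasing in $t$. $\square$

For Theorem 7 we must combine several algorithms without paying for switches between them. Let $\nu_t$ be the state-action distribution of an algorithm $\mathcal A$ at time $t$, and define
$$n_t(\mathcal A)=\|\xi_t\|_{\nu_t}^2+\tau^6H^2(\nu_t,\nu_{t+1}),\qquad U_\lambda(\mathcal A)=G(\mathcal A)-\lambda\sum_tn_t(\mathcal A).$$
The number $n_t(\mathcal A)$ is at most $3\tau^6$, and it can be computed once $r_t$ is revealed.

**Lemma 13** *There is an absolute constant $c\in(0,\frac12]$ such that the following hold for all $0<\lambda\le\tau^{-3}$.*

*(a) For every $\pi$, $\ U_{c\lambda}(\mathcal A_\lambda)\ge G(\pi)-6\lambda W(\pi)-O(\tau^2\log|A|/\lambda)$.*

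*(b) Given algorithms $\mathcal A^0,\mathcal A^1$ and a positive distribution $\beta$ on $\{0,1\}$, there is an algorithm $\mathcal C$, with polynomial overhead, such that for $i=0,1$,*
$$U_{c\lambda}(\mathcal C)\ge U_\lambda(\mathcal A^i)-O\Big(\tau+\frac{\tau^2}\lambda\log\frac1{\beta(i)}\Big).$$

**Proof.** (a) By (4), $\|\xi_t\|_{\nu_t}\le\sigma_t+\epsilon_t$. Also $H(\nu_t,\nu_{t+1})\le\epsilon_t+O(x_t)+\epsilon_{t+1}$. Then (10) gives $\sum_tn_t\lesssim Y^2+\tau^6Z^2$. Since $\lambda\tau^6\le1/\lambda$, the negative terms in (11) cover $c\lambda\sum_tn_t$ when $c$ is small.

(b) *Construction.* Let $\nu_t^i$ and $p_t^i$ be the state-action and state distributions of $\mathcal A^i$, and write $n_t(i)=n_t(\mathcal A^i)$. The algorithm $\mathcal C$ keeps a distribution $w_t$ on $\{0,1\}$ and plays a policy $\pi_t$ satisfying
$$\bar\nu_t:=\sum_iw_t(i)\nu_t^i=\bar p_t\otimes\pi_t,\qquad\text{where }\bar p_t=\sum_iw_t(i)p_t^i.$$
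Define $h_t=h_{\pi_t,m_t}$ and $y_t=r_t-m_t+h_t-h_{t-1}$ as before, so that (9) holds. Put
$$k_t(i)=\langle p_{t+1}^i,h_t\rangle,\qquad M_t(i)=\langle\nu_{t+1}^i,m_t\rangle,\qquad g_t(i)=\langle\nu_t^i,r_t\rangle+k_t(i)-k_{t-1}(i)-\lambda n_t(i).$$
The weights are
$$w_{t+1}(i)\propto\beta(i)\exp\Big(\eta\sum_{j\le t}g_j(i)+2\eta M_t(i)\Big),\qquad\eta=c_1\lambda/\tau^2,$$
for a small absolute constant $c_1$. This is the rule of Lemma 9 for a one-state MDP with $K=2$.

In the rest of this proof, $J_t$ is the symmetrized KL divergence between $w_t$ and $w_{t+1}$, and
$$\alpha_t=H(w_t,w_{t+1})\le\sqrt{J_t},\qquad\sigma_t^2=\langle w_t,n_t\rangle,\qquad Y^2=\sum_t\sigma_t^2,\qquad Z^2=\tau^2\sum_tJ_t.$$
We set $\alpha_0=\sigma_0=0$.

*The reward of $\mathcal C$.* Let $\nu_t=p_t\otimes\pi_t$ be the actual distribution of $\mathcal C$. Since $\bar p_tP^{\pi_t}=\sum_iw_t(i)p^i_{t+1}$, equation (6) gives
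$$\langle\nu_t-\bar\nu_t,m_t\rangle=\langle p_t-\bar p_t,h_t\rangle-\langle p_{t+1}-\bar p_{t+1},h_t\rangle-\langle w_{t+1}-w_t,k_t\rangle.$$
Summation by parts yields
$$G(\mathcal C)=\sum_t\langle w_t,g_t\rangle+\lambda Y^2+\sum_t\langle\nu_t-\bar\nu_t,y_t\rangle+O(\tau). \tag{12}$$
The distances $\epsilon_t=H(\nu_t,\bar\nu_t)$ satisfy $\epsilon_1=0$ and $\epsilon_{t+1}\le\sqrt\gamma\,\epsilon_t+\alpha_t$. By (5), $\|\epsilon\|_2\le3Z$.

*The size of $y_t$.* By convexity, $H\big(\bar\nu_t,\sum_iw_t(i)\nu^i_{t+1}\big)\le\sigma_t/\tau^3$. This has two consequences, the second by Lemma 2:
$$\delta_t:=H(\bar\nu_t,\bar\nu_{t+1})\le\frac{\sigma_t}{\tau^3}+\alpha_t,\qquad \zeta_t:=H(\bar p_t,d_{\pi_t})\le3\tau H(\bar p_t,\bar p_tP^{\pi_t})\le\frac{3\sigma_t}{\tau^2}.$$
For $t\ge2$, passing through $\bar\nu_t$ and $\bar\nu_{t-1}$ shows that
$$H(d_{\pi_t}\otimes\pi_t,\ d_{\pi_t}\otimes\pi_{t-1})\le2\zeta_t+2\delta_{t-1}.$$
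Lemma 3(a) gives $\mathrm{sp}(y_t)\le6\tau$. By (4), $\|\xi_t\|_{\mu_{\pi_t}}\le\sigma_t+\zeta_t$. Now use (4), (9), Lemma 3(a) and the second bound in Lemma 3(c):
$$\mathrm{sd}_{\bar\nu_t}(y_t)\le\mathrm{sd}_{\mu_{\pi_t}}(y_t)+6\tau\zeta_t\lesssim\sigma_t+\sigma_{t-1}+\tau^2\alpha_{t-1}.$$
This sequence has $\ell_2$ norm $O(Y+\tau Z)$. By (3), the last sum in (12) is therefore $O(ZY+\tau Z^2)$.

*The regret of the weights.* The vector $z_t$ of Lemma 9 is
$$z_t(i)=\langle\nu_t^i,y_t\rangle+\langle\nu_{t+1}^i-\nu_t^i,h_t+m_t\rangle+\frac2\tau\langle\nu_t^i,\xi_t\rangle-\lambda n_t(i).$$
Each of the last three terms is $O(\sqrt{n_t(i)})$. This follows respectively from (3), from Jensen's inequality, and from $\lambda^2n_t(i)\le3$. Hence $\mathrm{sd}_{w_t}(z_t)\lesssim\mathrm{sd}_{\bar\nu_t}(y_t)+\sigma_t$ and $\mathrm{sp}(z_t)\lesssim\tau^3$. Since $\|\alpha\|_2\le Z/\tau$, inequality (3) gives
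$$\sum_t\langle w_{t+1}-w_t,z_t\rangle\lesssim ZY+\tau Z^2.$$
Also $\sum_tg_t(i)=U_\lambda(\mathcal A^i)+O(\tau)$. Lemma 9 and (12) now give
$$U_\lambda(\mathcal A^i)-G(\mathcal C)\le\frac1\eta\log\frac1{\beta(i)}+O(\tau+ZY+\tau Z^2)-\lambda Y^2-\frac{Z^2}{c_1\lambda}.$$
Since $\tau\le1/\lambda$, a small enough $c_1$ makes the terms in $Y$ and $Z$ total at most $-\lambda Y^2/2-Z^2/\lambda$.

Finally, $\|\xi_t\|_{\nu_t}\le\sigma_t+\epsilon_t$ and $H(\nu_t,\nu_{t+1})\le\epsilon_t+\delta_t+\epsilon_{t+1}$. So $\sum_tn_t(\mathcal C)\lesssim Y^2+\tau^6Z^2$, and we conclude as in (a). $\square$

We chain these combinations with a skewed prior, so that the regret to the earlier links stays small. The idea comes from Even-Dar, Kearns, Mansour and Wortman [2008].

**Proof of Theorem 7.** We may assume $T\ge\max\{2,\tau^5\}$, since the claim is otherwise trivial. Let $\lambda_j=c^j\tau^{-3}$ and $N=\lceil\log_2T\rceil$, and put $\mathcal B_0=\mathcal A_{\lambda_0}$. For $1\le j\le N$, obtain $\mathcal B_j$ from Lemma 13(b) with parameter $\lambda_{j+1}$ and
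$$\mathcal A^0=\mathcal B_{j-1},\qquad\mathcal A^1=\mathcal A_{\lambda_j},\qquad\beta(1)=\lambda_{j+1}/\tau\le\tfrac12.$$
Our algorithm is $\mathcal B=\mathcal B_N$.

Let $Q_j=U_{\lambda_{j+2}}(\mathcal B_j)$ and $\ell=\log(|A|T)$. Since $\log(1/\beta(0))\le2\lambda_{j+1}/\tau$, Lemma 13(b) gives $Q_j\ge Q_{j-1}-O(\tau)$. Since $\log(1/\beta(1))\lesssim\ell$, the two parts of the lemma together give
$$Q_j\ge G(\pi)-6\lambda_jW(\pi)-O(\tau^2\ell/\lambda_j).$$
For $j=0$ this follows from part (a) alone.

As $G(\mathcal B)\ge Q_N$, we conclude that $R(\mathcal B,\pi)\lesssim\lambda_jW(\pi)+\tau^2\ell/\lambda_j$ for every $j\le N$. The number $\min\{\tau^{-3},\tau\sqrt{\ell/W(\pi)}\}$ lies in $[1/T,\tau^{-3}]$, so some $\lambda_j$ is within a constant factor of it. That choice proves the theorem. $\square$

## 4 A Matching Lower Bound

Both terms in Theorem 5 are necessary for bounds that do not depend on $|S|$.

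**Theorem 14** *Let $\tau\ge1$ be an integer, $|A|\ge2$, $T\ge4\tau$ and $0\le B\le T$. There is an MDP satisfying Assumption 1 such that, for every algorithm $\mathcal A$, some reward sequence and some policy $\pi$ with $W(\pi)\le B$ satisfy*
$$R(\mathcal A,\pi)\gtrsim\min\big\{T,\ \tau\sqrt{B\log|A|}+\tau^2\log|A|\big\}.$$

**Proof.** Take a complete $|A|$-ary tree of depth $\tau$, in which the action selects the child. Attach to each leaf a corridor of $\tau$ further steps, ending at a terminal state with a self-loop. The agent starts at the root. At each step, with probability $1-\gamma$, it is sent back to the root instead of moving as described. Assumption 1 therefore holds.

At any time $t>2\tau$, the agent is at a terminal with probability $\gamma^{2\tau}=e^{-2}$, whatever it does. The choice of that terminal was made before time $t-\tau$.

Let $b=\lfloor\tau\log_2|A|\rfloor$. Label the terminals by strings in $\{\pm1\}^b$, using every string at least once. Put
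$$b'=\min\{b,\lfloor T/(2\tau)\rfloor\},\qquad n=\max\{1,\lfloor B/(2\tau b)\rfloor\}.$$
After the first $2\tau$ steps, run $b'$ phases, each consisting of $n$ blocks of $\tau$ steps. These fit, because $\tau b'n\le T/2$. Every block receives an independent uniform sign $\omega$. During a block of phase $i$, a terminal with label $x$ pays $(1+\omega x_i)/2$. All other rewards are $1$.

During a block, the agent's terminal is independent of that block's sign, so the agent earns $1/2$ there on average. Let $\pi$ steer to a terminal whose $i$-th bit is a majority sign of phase $i$, for every $i\le b'$. By Khintchine's inequality, the regret averaged over the signs is
$$\tfrac12e^{-2}\tau b'\,\mathbb E|\omega_1+\dots+\omega_n|\gtrsim\tau b'\sqrt n.$$
Some choice of signs attains this value.

Take $u_t\equiv1$ in (1). If $n=1$, then $\pi$ always earns $1$ and $W(\pi)=0$. Otherwise $W(\pi)\le\tau b'n\le B$.

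Finally, if $b'<b$, then $\tau b'\ge T/4$. If $b'=b$, then $\tau b\sqrt n\gtrsim\tau b+\sqrt{\tau bB}$, and $b\gtrsim\tau\log|A|$. $\square$

## 5 A Setting Without Mixing

Our proofs use the mixing of the learner's own policies. If only the competitor is required to mix, the dynamics can encode a real switching cost, and the phenomenon identified by Zhao et al. [2022] returns. We give a short MDP version of it.

**Theorem 15** *There is an MDP with two states and two actions with the following property. For every $T=n^4$ with $n$ even, and every algorithm, some reward sequence with $\sum_{t<T}\|r_{t+1}-r_t\|_\infty^2\le1$ forces regret at least $T^{3/8}/6-1$ against a policy that mixes in one step.*

**Proof.** Let $S=A=\{0,1\}$, where action $a$ moves the agent to state $a$. Each of the two policies that always play one action mixes in one step.

Divide time into $n^3$ blocks of length $n$, each with an independent uniform sign $\omega$. Changing state pays $0$. At step $i$ of a block, staying in state $s$ pays
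$$\frac12+(-1)^s\,\omega\,\frac{\min\{i,n-i\}}{n^2}.$$
Consecutive reward functions differ by at most $n^{-2}$, so the squared differences sum to at most $1$.

Suppose the agent begins a block in state $s$. If it stays throughout, it earns $n/2+(-1)^s\omega/4$. If it moves at least once, it earns at most $(n-1)/2+1/4=n/2-1/4$, which is no more. Since $s$ is independent of $\omega$, its expected total reward is at most $T/2$.

The better of the two constant policies earns at least $T/2+\frac14\big|\sum\omega\big|-1$, where the sum is over blocks. By Khintchine's inequality, $\mathbb E\big|\sum\omega\big|\ge\sqrt{n^3/2}$. The claim follows by averaging over the signs. $\square$
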